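# Exact Updating of Bounded-Treewidth Credal Networks Stays Hard under Inverse-Polynomial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In credal networks of bounded treewidth and bounded number of states, posterior bounds under strong independence are NP-hard to compute but have a fully polynomial-time approximation scheme. In problems such as knapsack, hardness of this kind depends on finely tuned numbers and disappears under slight noise. We show that in credal networks it does not. For any fixed $\gamma>0$, we reduce the partition problem, in quasi-polynomial time, to updating a network with $N$ binary variables whose treewidth is bounded by an absolute constant. The reduction remains correct after *every* change of the network's probabilities by at most $N^{-\gamma}$ each. Hence, unless NP has randomized quasi-polynomial algorithms, exact updating of such networks does not take smoothed polynomial or even quasi-polynomial time. Under the same assumption, the Pareto sets propagated by variable elimination have no quasi-polynomial bound on their smoothed expected size. The proof builds networks that calibrate themselves: to attain the upper probability, the imprecise nodes must cancel the noise to very high accuracy.

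*Keywords:* Credal networks, smoothed analysis, computational complexity, variable elimination.

## 1. Introduction

A credal network [5] describes a set of Bayesian networks on a common graph by allowing each variable several conditional probability tables. Updating it means finding the largest or smallest posterior probability of an event over this set. The task is NP-hard in singly connected networks [3], and even in trees whose variables have at most three states [9].

Mauá, de Campos and Zaffalon [10] proved that updating has a fully polynomial-time approximation scheme (FPTAS) when the treewidth and the number of states are bounded. Their scheme relaxes an exact variable elimination algorithm that propagates Pareto-maximal sets. On random networks they found the exact algorithm about as fast as the approximate one, and they noted that no bounds were known on the expected size of the propagated sets. This raises the question of whether exact updating is easy once the numbers are not finely tuned.

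Smoothed analysis [16] makes the question precise: an adversary chooses an instance, and its numbers are then slightly perturbed at random. There are good reasons to expect a positive answer. Beier and Vöcking [1] showed that binary problems with a perturbed linear objective have polynomial smoothed complexity whenever they have a pseudopolynomial algorithm. With a fixed number of perturbed linear objectives, Pareto sets have polynomial expected size [12, 14]. Moreover, the reductions from the partition problem in [9] use carefully balanced tables, and noise destroys the balance.

The usual ways of proving negative results do not settle the question. Lower bounds such as [4, 11] concern particular algorithms. Hardness for all algorithms can be obtained from an inapproximability gap that exceeds the noise, as in [15], but the FPTAS rules out such a gap. A hard credal network must store its answer at a scale far below that of the noise.

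In this paper we show that this can be done. Fix $\gamma>0$. From a partition instance of length $\ell$ we build a network of bounded treewidth with $N=2^{O(\log^2\ell)}$ binary variables. If the instance is solvable, then after any perturbation of size at most $N^{-\gamma}$, every optimal selection of tables reveals a solution (Theorem 9). All probabilities may be perturbed, including those of precise nodes, and the perturbation may be adversarial. Because the reduction is quasi-polynomial, our lower bounds assume that NP is not contained in RQP, the class of problems with one-sided-error algorithms running in time $2^{\mathrm{polylog}}$.

Table 1 places the result among earlier ones. It includes marginal MAP in Bayesian networks, which is also NP-hard and has an FPTAS in this setting [2]. Noise separates the two problems.

| task | numbers | complexity |
|---|---|---|
| exact updating | worst case | NP-hard [9] |
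| updating within a factor $1+\epsilon$ | worst case | FPTAS [10] |
| exact updating | random noise of size $N^{-\gamma}$ | not quasi-polynomial unless NP $\subseteq$ RQP (Corollary 10) |
| exact marginal MAP, binary variables, probabilities in $[1/6,5/6]$ | uniform noise of size $N^{-\gamma}$ | polynomial with probability $9/10$ (Proposition 13) |

Table 1: Inference with bounded treewidth and bounded number of states.

The reduction cannot know the noise, so it makes the optimizer remove it. A gadget called a *link* transmits a binary choice as the parity of several wires. If every wire has bias at most $h$, changing the choice has side effects of order only $h^3$. Many links together form a *knob*, which applies a finely adjustable bias to one variable. We put a knob on every wire of a new link and arrange that an optimal solution uses these knobs to cancel the noise. The remaining biases are of order $h^{3/2}$. Repeating this logarithmically many times gives enough accuracy for integer arithmetic.

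Several ingredients are borrowed. Hiding a bit in parities is the idea behind private circuits [7], and building reliable components from noisy ones goes back to von Neumann [13]. A hyperbolic cosine is used to detect a balanced partition in [9]. We also use the high-temperature expansion of statistical physics, and the linearization of posterior bounds given by the generalized Bayes rule [17].

Section 2 collects estimates on parity constraints, and Section 3 defines networks and perturbations. We construct the gadgets in Section 4, prove the main theorem in Section 5 and draw its consequences in Section 6. Section 7 concludes.

## 2. Background

### 2.1. Spins and Parameters

A *spin* is a variable with values $\pm1$, and a *potential* is a nonnegative function of some variables. A positive function of one spin $u$ has the form $\kappa\exp(Hu)$ and is proportional to $1+tu$, where $t=\tanh H$. We call $H$ its *field* and $t$ its *bias*.

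Throughout, $m$ is a sufficiently large power of two. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and are uniform in everything else. The symbol $\tilde O(\cdot)$ hides a factor $m^c$ with $c$ an absolute constant. Put

$$K=4\log_2m,\qquad R=m^{-20K},\qquad h_k=\max\{R^{(5/4)^k},\,2^{-m/3}\},\qquad \epsilon_k=h_{k-1}^3 .$$

Then $h_0=R$, $h_K=2^{-m/3}$ and $h_k\ge h_{k-1}^{5/4}$. Consequently

$$2^{-m}\le\epsilon_k\le\sqrt R\,h_k^2,\tag{1}$$

so a quantity that is $\tilde O(\epsilon_k)$ is smaller than $h_k^2$.

### 2.2. Buses

A *bus* is the following graph. Take a sequence of $2m+4$ cycles, called *rings*. The first and last have four vertices and the others have eight. Join consecutive rings by four edges, called *rungs*, so that every vertex meets one rung and the rungs around each 8-cycle lead alternately to the previous and the next ring. In each of rings $2,\dots,m+3$, subdivide one edge and attach a dangling edge to the new vertex.

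The dangling edges are *terminals*, and all other edges are *rails*. One vertex of the last ring is the *source*. Every vertex has degree three, and there are $O(m)$ edges.

The first $m+3$ rings and the terminals have *depth* $0$. The remaining rings have depths $1,\dots,m+1$. A rung has the depth of the earlier of its two rings. We write $d(e)$ for the depth of an edge.

For a vertex set $S$, let $\partial_0S$ be the set of rails with exactly one end in $S$. Let $\partial S$ consist of $\partial_0S$ and the terminals attached to $S$.

**Lemma 1.** *Let $S$ be nonempty.*

(i) *If $S$ omits the source, then $|\partial_0S|\ge3$, unless $S$ is a single subdividing vertex, in which case $|\partial_0S|=2$.*

(ii) *$|\partial S|\ge3$.*

(iii) *If $S$ contains the last ring, then $|\partial S|\ge4$.*

*Proof.* Call a ring split if it has vertices both inside and outside $S$. A split ring contributes at least two edges to the cut.

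Consider first a nontrivial cut of the graph before subdivision. If no ring is split, four rungs are cut. If two rings are split, at least four ring edges are cut. If exactly one is split, then either a rung is also cut, or its vertices alternate between the two sides and eight edges are cut. So the cut has at least three edges. This proves (i) when $S$ contains an original vertex. Otherwise $|\partial_0S|=2|S|$.

If $S$ omits the source, (ii) follows from (i). If $S$ contains the source, apply (i) to its complement: either $|\partial_0S|\ge3$, or $S$ carries at least $m+1$ terminals.

For (iii), we may assume that at most one ring is split. If some ring is disjoint from $S$, four edge-disjoint paths lead from it to the last ring. Otherwise $S$ carries at least $m+1$ terminals. □

Put a spin $u_e$ on every edge. Given $b\in\{\pm1\}$, let $b_v=b$ at the source and $b_v=1$ elsewhere. Given biases $t_e$ with $h=\max_e|t_e|\le6R$, consider the distribution

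$$\mu(u)\ \propto\ \prod_v\Big(1+b_v\prod_{e\ni v}u_e\Big)\prod_e(1+t_eu_e).\tag{2}$$

Multiply the right-hand side by $\prod_{e\in F}u_e$, where $F$ is a set of edges. Expanding the first product and averaging uniformly over all spins gives

$$\sum_S\Big(\prod_{v\in S}b_v\Big)\prod_{e\in\partial S\triangle F}t_e .\tag{3}$$

Alternatively, let $F$ consist of rails, fix the terminal spins $z=(z_i)$, omit their bias factors and average over the rails only. Pairing each $S$ with its complement gives

$$\Big(1+b\prod_iz_i\Big)\sum_{S\not\ni\text{source}}z_S\prod_{e\in\partial_0S\triangle F}t_e ,\tag{4}$$

where $z_S$ is the product of the terminal spins attached to $S$. In both sums, different sets $S$ give different edge sets. Hence, for $j\le4$, the terms with at least $j$ factors $t_e$ have total absolute value $O((mh)^j)$.

**Lemma 2.** *The following hold under $\mu$.*

(i) *If $|\psi|\le1$ and $\psi$ depends only on spins of depth at least $j$, then its conditional expectation given the spins of depth at most $i<j$ varies by at most $2(c_0h)^{j-i-1}$, where $c_0$ is an absolute constant.*

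(ii) *$E[u_e]=t_e+O(m^2h^2)$.*

(iii) *$\mathrm{Cov}(u_e,u_f)=O(mh\,4^{-|d(e)-d(f)|})$ for $e\ne f$.*

(iv) *$E[u_e\mid z]-E[u_e]=O(mh\,4^{-d(e)})$ for every rail $e$ and every $z$ with $\prod_iz_i=b$.*

*Proof.* For $0\le d\le m$, let $r_d$ be the vector of spins on the four rungs entering the ring of depth $d+1$. The parity constraints force the product of its entries to equal $b$.

Given $r_d$ and $r_{d+1}$, the ring between them has exactly two admissible assignments, each of weight $1+O(h)$. The law of $r_{d+1}$ given the spins of depth at most $d$ is therefore proportional to $(1+O(h))\chi(r_{d+1})$, where $\chi$ does not depend on the conditioning. Any two such laws are within $c_0h$ in total variation. The vectors $r_i,\dots,r_{j-1}$ form a Markov chain, and $\psi$ is conditionally independent of the earlier spins given $r_{j-1}$. Contracting at each of the $j-i-1$ steps proves (i).

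By Lemma 1(ii), the sum (3) is $1+O(m^3h^3)$ for $F=\emptyset$. It is $t_e+O(m^2h^2)$ for $F=\{e\}$, and $O(mh)$ for $F=\{e,f\}$. By Lemma 1(i) and (4), $E[u_e\mid z]=O(mh)$. This proves (ii). It also proves (iii) and (iv) when the difference in depth is at most one. Larger differences are covered by (i). □

## 3. Credal Networks

### 3.1. Definitions

An *extensively specified credal network* consists of a directed acyclic graph and a finite set of conditional probability tables for each node. A node is *precise* if it has only one table. A *selection* picks one table per node and so determines a Bayesian network. Under strong independence, the upper posterior probability of a query $\mathbf q$ given evidence $\mathbf e$ is the maximum of $p(\mathbf q\mid\mathbf e)$ over all selections [10]. The treewidth of a network is that of its moral graph.

Let $\mathcal C_\omega$ be the class of networks with the following properties, where $N$ denotes the number of variables.

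- All variables take values $\pm1$, and the treewidth is at most $\omega$.
- All probabilities are rationals in $[1/6,5/6]$ with at most $N$ bits.
- All nodes are precise except some roots, called *voters*, which have the two tables $p(+1)=5/6$ and $p(+1)=1/6$. We say that these tables vote $+1$ and $-1$, respectively.

Since only roots are imprecise, these networks are also separately specified. Since the query is binary, results on upper probabilities transfer to lower ones by complementation.

### 3.2. Perturbations

A *$\delta$-perturbation* changes each number $p(+1\mid\text{parents})$ in each table by at most $\delta$, and adjusts its complement. Selections of a perturbed network are identified with those of the original.

Fix $\gamma>0$ and consider $N$ with $N^{-\gamma}<1/6$. A *noise model of size $N^{-\gamma}$* makes the changes independent and identically distributed. Their law must be supported on $[-N^{-\gamma},N^{-\gamma}]$ and samplable in time polynomial in $N$. The main example is *uniform noise*, which is uniform on the multiples of $2^{-N}$ in $[-\sigma,\sigma)$, where $\sigma$ is the largest power of two not exceeding $N^{-\gamma}$.

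## 4. Self-Calibrating Gadgets

We first work with potentials and postpone their realization as a network. Besides spins, which are averaged out, the potentials depend on two kinds of bits. *Choices* are set by the optimizer. *Switches* distinguish the different terms of the objective.

### 4.1. Links and Knobs

A *gadget* is a link or a knob. A *knob of level $0$* is empty.

A *link of level $k\ge1$* has a bus, a choice $b$ and a switch. Each vertex $v$ of the bus carries the potential $1+b_v\prod_{e\ni v}u_e$, and each edge spin carries its own knob of level $k-1$. One or two terminals are *ports*, and the others are *sinks*.

- A port with spin $z$ is joined to an outside spin $p$ through a new spin $g$ and two potentials, one on $(p,g)$ and one on $(g,z)$. When the switch is on they equal $1+pg$ and $1+gz$. When it is off they equal $1+g$ and $1$.
- A sink with spin $z$ has a potential equal to $1+\tau_zz$ when the switch is on and to $1$ when it is off, where $\tau_z\in\{1/2,1\}$.

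The *strength* of the link is $\tau=\prod\tau_z$. It can be any of $1,1/2,\dots,2^{-m}$.

A *knob of level $k\ge1$* on a spin $u$ consists of one-port links of level $k$ joined to $u$, two of each strength $R,R/2,\dots,2^{-m}$. It has at most $2m$ links.

A *setting* of a gadget fixes all the switches in it. Two settings are defined recursively.

- A knob is *on* if all its links are on, and *idle* if all its links are idle.
- A link is *on* if its switch is on, the knobs on its rails are on, and the knobs on its terminals are idle. It is *idle* if its switch is off and all its knobs are on.

Each gadget also has a list of weighted settings called *tests*. They will supply the incentive to cancel noise. For an edge $f$ put $w_f=m^52^{-d(f)}$.

- A knob of level $0$ has one test, of weight $1$.
- One test of a link is its idle setting, with the negative weight $w_*=1-\sum_fw_f$. The others are obtained from the idle setting by putting the knob on one edge $f$ in one of its tests. The weight is $w_f$ times the weight of that test.
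- A test of a knob of positive level puts one link in a test and leaves the others idle. Its weight is the weight of the link's test divided by the number of links.

By induction, the weights of the tests of a level-$k$ gadget sum to $1$, and their absolute values sum to at most $m^{7k}$.

From now on the gadgets are subject to an arbitrary fixed *distortion*. Every entry of every potential is multiplied by its own factor in $[\exp(-R^2),\exp(R^2)]$. Entries for different values of a switch or choice count as different entries. In addition, each $w_*$, and the weight of each level-$0$ knob, is multiplied by its own factor in $[1-\sqrt R,1+\sqrt R]$.

When a switch is off, $g=1$ is forced, and the potential on $(p,g)$ equals $2\varphi(p)$ with $\varphi=\exp(O(R^2))$. We divide this potential by $\varphi(p)$ in both switch positions and regard $\varphi$ as a *permanent factor* on $p$, outside the link. With this convention an idle or tested gadget does not depend on its outside spins.

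The *value* of a setting is the average, over the gadget's own spins, of the product of its potentials. We write $L(p)$ for the value when on, where $p$ lists the outside spins, and $I$ for the idle value. We write $T$ for the weighted sum of the values of the tests. All three are functions of the vector $x$ of choices in the gadget.

For a knob with links indexed by $i$,

$$L=\prod_iL_i,\qquad I=\prod_iI_i,\qquad T/I=\text{the average of the }T_i/I_i .\tag{5}$$

The *field* $H$ of a knob is the field of $L$. For a link,

$$T=w_*I+\sum_fw_fZ_f ,\tag{6}$$

where $Z_f$ is computed like $I$, with the factor $L_f(u_f)$ of the knob on $f$ replaced by the number $T_f$.

**Lemma 3.** *Let $k\le K$. Under any choices, the following values of level-$k$ gadgets are $1+O(m^{3k}R)$: the idle value, the value of each test, and $L(u)$ for a knob. For a link, $L(p)=(1+b\tau\prod p)(1+O(m^{3k}R))$. Moreover, $T$ and each $Z_f$ are $1+o(1)$.*

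*Proof.* Without distortion and knobs, (4) shows that a link has value $1$ when its switch is off and $1+b\tau\prod p$ when it is on. Let $\delta_k$ be the largest absolute logarithm of the value of an on, idle or test setting of a level-$k$ knob. Restoring the knobs and the distortion multiplies the value of a level-$k$ link by $\exp(O(m\delta_{k-1})+\tilde O(R^2))$.

The strengths in a knob sum to at most $4R$, so $\delta_k\le O(m^2\delta_{k-1})+5R$. Since $\delta_0=0$, we get $\delta_k\le m^{3k}R$. Finally, $T=1+O(m^{7k}(m^{3k}R+\sqrt R))=1+o(1)$, and the claim for $Z_f$ follows. □

### 4.2. Changing a Choice

A vertex potential is nonzero on four triples of spins, and the functions $1,u_1,u_2,u_3$ are orthogonal on these triples. Its distortion is therefore a constant times three fields of size $O(R^2)$. So an idle link defines a distribution $\mu$ of the form (2), with

$$t_e=\tanh\big(H_e+\tilde O(R^2)\big),\tag{7}$$

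where $H_e$ is the field of the knob on $e$. We call $h=\max_e|t_e|$ the *defect* of the link.

**Lemma 4.** *Under any choices, every knob of level at most $K$ has $|H|\le5R$, and every link of level at most $K$ has defect $h\le6R$.*

*Fix the choices in such a link and put $\epsilon=h^3+2^{-m}$. There are numbers $\kappa>0$, $v$, $\beta_j=\tilde O(R^2)$ and $\tau'=\tau(1+o(1))$, with $\tau'=1$ if $\tau=1$, such that for both values of $b$, the other choices being unchanged,*

$$\frac{L(p)}I=\kappa\exp\Big(\sum_j\beta_jp_j\Big)\Big(1+b\tau'\prod_jp_j\Big)(1+\tilde O(\epsilon)),\qquad\frac TI=v+\tilde O(\epsilon).\tag{8}$$

*Proof.* We use induction on the level. The bound on the fields at the previous level and (7) give $h\le6R$.

*Removing the last ring.* The distortion of the source potential depends on $b$, so we first show that it has little effect. Form a *shortened link* by replacing the last ring with a single source vertex whose potential is $1+b\prod r_m$. Keep the fields that the last ring contributed to the rungs $r_m$ under the original value of $b$. We mark quantities of the shortened link by $\circ$. Formulas (3) and (4) and the proof of Lemma 2(i) apply to it unchanged.

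Averaging out the last ring of the true link gives the shortened link times a function $\psi_b(r_m)=1+o(1)$. Let $V$ be one of $I$, $L(p)$, or $Z_f$ with $d(f)\le m$. Then $V$ equals $V^\circ$ times the mean of $\psi_b$ under the distribution of spins defined by $V^\circ$. (If $V^\circ=0$, then $V=0$.)

The density of this distribution with respect to $\mu^\circ$ depends only on spins of depth at most $d$, where $d=0$ for $L(p)$ and $d=d(f)$ for $Z_f$. Lemma 2(i) gives

$$V/I=(V^\circ/I^\circ)\,(1+O(2^{d-m})).\tag{9}$$

*The tests.* We have $Z_f^\circ/I^\circ=T_f\,E^\circ[1/L_f(u_f)]$. This is an affine function of $E^\circ[u_f]$, with bounded coefficients that do not involve $b$. By Lemma 1(iii), for $F=\emptyset$ and $F=\{f\}$, every term of (3) that involves $b$ has at least three factors $t_e$. So changing $b$ changes $Z_f^\circ/I^\circ$ by $O(m^3h^3)$.

In (6), the error from (9) is multiplied by $w_f=m^52^{-d}$ and becomes $\tilde O(2^{-m})$. The four edges of the last ring have $w_f=\tilde O(2^{-m})$ and $Z_f/I=O(1)$. This proves the second formula in (8).

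*The on setting.* The rails carry the same factors in $L^\circ$ and in $I^\circ$. By (4) and Lemma 1(i), averaging over them gives a constant independent of $b$ times

$$\Big(1+b\prod_iz_i\Big)\prod_i(1+\eta_iz_i)\,\big(1+O(m^3h^3)\big),$$

where $\eta_i$ is the product of the biases of the two rails at terminal $i$. All remaining factors are nonnegative, concern one terminal each, and do not involve $b$. Absorb $1+\eta_iz_i$ into them.

In $I^\circ$, each terminal then has bias $O(h)$. Hence $I^\circ$ is a constant times $1+\tilde O(h^3)$.

In $L^\circ$, the terminal knobs are idle. A sink contributes a multiple of $1+\tau_z'z$, where $\tau_z'=\tau_z+\tilde O(R^2)$. If $\tau_z=1$, then $\tau_z'=1$, because distortion preserves zeros. Port $j$ contributes a multiple of $\exp(\beta_jp_j)(1+p_jz)$ with $\beta_j=\tilde O(R^2)$. Averaging over the terminals and using (9) gives the first formula in (8), with $\tau'=\prod\tau_z'$.

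Finally, (5) and (8) bound the field of a knob of this level by $(4+o(1))R$. □

Call a link of level $k$ *calibrated* if its defect is at most $2h_{k-1}$. In that case $\epsilon=O(\epsilon_k)$ in (8). A knob is calibrated if all its links are. The next lemma says that a calibrated knob can be turned with almost no side effects.

**Lemma 5.** *Suppose a knob of level $k\ge1$ is calibrated under $x$, and write $L(u)/I=\kappa\exp(Hu)$. For every $H'\in[-R,R]$ there is a choice vector $x'$ whose values satisfy*

$$L'(u)/I'=\kappa\exp(H'u)(1+\tilde O(\epsilon_k)),\qquad T'/I'=T/I+\tilde O(\epsilon_k).$$

*Proof.* We change only the choices $b_i$ of the knob's own links. Put $\phi_i=\operatorname{artanh}\tau_i'$. Then

$$1+b_i\tau_i'u=\sqrt{1-\tau_i'^2}\,\exp(b_i\phi_iu),$$

and the square root does not depend on $b_i$. By (5) and (8), it suffices to approximate any given number in $[-2R,2R]$ by $\sum_ib_i\phi_i$ to within $3\cdot2^{-m}$.

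Order the links by decreasing strength. Each strength occurs twice, so $\sum_i\phi_i\ge2R$, and each $\phi_i$ is at most $3\cdot2^{-m}$ plus the sum of the later ones. Give each $b_i$ the sign of the current discrepancy. By induction, the discrepancy never exceeds $3\cdot2^{-m}$ plus the sum of the unused $\phi_i$. □

### 4.3. Calibration

When everything outside a gadget is fixed, our objective will be linear in its $T$, $I$ and $L$. The following definition records what optimality implies for the gadget.

A choice vector $x$ of a level-$k$ gadget is *$B$-stable* if there are real coefficients $\alpha_0$ and $\alpha_p$ for which the function

$$\Psi=T+\alpha_0I-\sum_p\alpha_pL(p)$$

satisfies three conditions:

- $\Psi(x)=0$;
- $\Psi(x')\le B\,2^{-mk}$ for every $x'$;
- $\sum_p|\alpha_p|L(p)\le B$ at $x$.

For a knob with such coefficients, define at $x$

$$P=\alpha_+L(+1)+\alpha_-L(-1),\qquad\theta=\frac{\alpha_+L(+1)-\alpha_-L(-1)}P .$$

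**Proposition 6.** *The following hold for $k\le K$.*

(A) *If $k\ge1$, every $m^3$-stable link and every $m$-stable knob of level $k$ is calibrated.*

(B) *If a knob of level $k$ is $m$-stable with $P\ge1/2$ and $|H-\theta|\le R$, then $|\theta|\le h_k$.*

*Proof.* At level $0$ we have $H=0$ and $h_0=R$, so (B) holds. Let $k\ge1$ and assume (B) at level $k-1$.

*Part (A) for links.* By (6), $\Psi$ is the sum of an idle term $(\alpha_0+w_*)I$, test terms $w_fZ_f$, and on terms $-\alpha_pL(p)$. Fix an edge $e$ and all choices outside its knob. Each term is then linear in exactly one of $T_e$, $I_e$ and $L_e$. The coefficient of $T_e$ is $\alpha=w_e(1+o(1))$.

Thus $\Psi/\alpha$ has the form required for this knob. It vanishes at $x$, and it never exceeds $m^32^{-mk}/\alpha\le m2^{-m(k-1)}$. We now estimate its $P$ and $\theta$.

The knob on $e$ is on in every term except $w_eZ_e$ and, when $e$ is a terminal, the on terms. In the latter case $w_e=m^5$, whereas the on terms have total absolute value at most $m^3$. The terms in which the knob is on sum to $-\alpha P$, and all the terms sum to zero. Hence $P=1+o(1)$.

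Each nonzero term $V$ in which the knob is on defines a distribution of the edge spins, with expectation $E_V$. By the definition of $\theta$, we have $\sum_VV\,E_V[u_e]=-\alpha P\theta$. Therefore

$$\alpha P\,(E_\mu[u_e]-\theta)=\sum_VV\,\big(E_V[u_e]-E_\mu[u_e]\big).\tag{10}$$

We bound the three kinds of terms on the right.

- The idle term has distribution $\mu$ and contributes nothing.
- The test term of $f\ne e$ reweights $\mu$ by $\exp(-H_fu_f)$. This shifts the mean of $u_e$ by $O(R)|\mathrm{Cov}(u_e,u_f)|$. Since $w_f4^{-|d(e)-d(f)|}\le w_e$, Lemma 2(iii) bounds the total contribution of these terms by $\tilde O(R)\,hw_e$.
- On terms occur in (10) only if $e$ is a rail. Their distributions are mixtures of the conditional laws $\mu(\cdot\mid z)$. By Lemma 2(iv), they contribute $O(m^3\cdot mh\,4^{-d(e)})=O(hw_e/m)$.

Together with Lemma 2(ii), this gives

$$\theta=t_e+o(1)\,h .$$

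By (7) and $h\le6R$, it follows that $|H_e-\theta|\le R$. Also $|\theta|<1$, so both summands of $P$ are positive and their absolute values sum to $P\le m$. The knob on $e$ thus satisfies the hypotheses of (B), and $|\theta|\le h_{k-1}$. Taking $e$ with $|t_e|=h$ yields $h\le2h_{k-1}$.

*Part (A) for knobs.* Fix the choices outside link $i$. By (5), $\Psi$ is linear in $T_i$, $I_i$ and $L_i$, and the coefficient of $T_i$ is at least $1/(3m)$. Dividing by this coefficient shows that the link is $3m^2$-stable. It is therefore calibrated.

*Part (B).* The knob is calibrated by (A). Apply Lemma 5 with $H'=H-\theta$. Since $T+\alpha_0I=P$ at $x$, we obtain

$$\frac{\Psi(x')}{I'}=\frac PI\,(1-\cosh\theta+\theta\sinh\theta)+\tilde O(\epsilon_k).$$

The left-hand side is at most $2m2^{-m}$, and $1-\cosh\theta+\theta\sinh\theta\ge\theta^2/2$. So $\theta^2=\tilde O(\epsilon_k)$, and (1) gives $|\theta|\le h_k$. □

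## 5. Hardness

An instance of the partition problem is a list of nonnegative integers $a_1,\dots,a_n$, of total length $\ell$ in bits. A solution is a vector $s\in\{\pm1\}^n$ with $\sum_ls_la_l=0$. Deciding whether one exists is NP-complete [6].

### 5.1. Arithmetic with Knobs

We first express the instance as a program with real variables $X_1,\dots,X_\nu$, where $\nu=O(\ell)$. Each $X_j$ with $j>1$ is defined by one of two kinds of step.

- A *sum step* sets $X_j$ to minus the sum of at most two distinct earlier variables.
- A *sign step* sets $X_j=s_lX_i$ with $i<j$. Each $s_l$ is used in exactly one step.

Thus $X_j=c_j(s)X_1$ for integers $c_j(s)$ with $|c_j(s)|\le2^j$. We require that each step refer only to the $O(1)$ most recent variables, and that

$$c_{\nu-1}(s)=\sum_ls_la_l,\qquad c_\nu(s)=c^*,\qquad|c_j(s)|\le c^*\ \text{ for all }j\text{ and }s,$$

where $c^*$ is the least power of two that is at least $\max\{1,\sum_la_l\}$.

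Such a program exists because copying, adding and doubling each take $O(1)$ sum steps. Compute $a_lX_1$ by Horner's rule, multiply it by $s_l$ and add it to a running total. At the end, compute $c^*X_1$ by doubling. After each operation, copy the $O(1)$ values that are still needed.

Let $m$ be the least power of two above $C\ell^2$, where $C$ is a large absolute constant. We use a spin $u$ and the following set $\mathcal G$ of level-$K$ gadgets.

- There are knobs $A_0,A_1,\dots,A_\nu$ on $u$.
- There is a one-port link $D$ of strength $R/4$ joined to $u$. Its choice is fixed to $+1$.
- For each sign step there is a new spin $y$, a knob $Y$ on $y$, two knobs $U,U'$ on $u$, and two links $\Lambda,\Lambda'$ of strength $1$ whose ports are joined to $u$ and $y$. The choice of $\Lambda$ is $s_l$, and that of $\Lambda'$ is fixed to $+1$.

The field of $A_j$ will represent $X_j$. The knobs $A_0$, $U$ and $U'$ will absorb unknown offsets.

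An *equation* is a set of gadgets. Every equation contains $A_0$, and the other members of the equations are as follows:

- none, in one equation;
- for each sum step, $A_j$ and the knobs of the summed variables;
- for each sign step $X_j=s_lX_i$, the four sets $\{\Lambda,U\}$, $\{\Lambda,U,Y,A_i\}$, $\{\Lambda',U'\}$ and $\{\Lambda',U',Y,A_j\}$;
- finally, $\{A_{\nu-1}\}$ and $\{A_\nu,D\}$.

Let $\mathcal E$ be the set of equations. By the choice of $C$, each of $\nu$, $|\mathcal G|$ and $|\mathcal E|$ is at most $\sqrt m$.

We define weighted settings of the whole system, called *modes*. Each equation gives a mode of weight $-1/|\mathcal E|$ in which its members are on and the other gadgets of $\mathcal G$ are idle. Each test of a gadget in $\mathcal G$, of weight $w$, gives a mode of weight $w/|\mathcal G|$ in which the other gadgets of $\mathcal G$ are idle.

Before distortion, the weights sum to zero. A distortion may also multiply the weight of each equation by a factor in $[1-\sqrt R,1+\sqrt R]$. The value of a mode is the average of the product of all potentials. By Lemma 3, it is $1+O(m^{4K}R)$. Let $\Phi(x)$ be the weighted sum of the values of the modes.

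**Proposition 7.** *Suppose the partition instance is solvable. Under any distortion, if $\Phi(x)=0$ and $\Phi(x')\le2^{-mK}$ for all $x'$, then the signs $s$ in $x$ are a solution.*

*Proof.* Fix the choices outside one gadget of $\mathcal G$. The coefficient of its $T$ in $\Phi$ is at least $1/(2\sqrt m)$. Its values $L(p)$ appear only in equations, with nonpositive coefficients, and their total contribution has absolute value at most $2$. The gadget is therefore $m$-stable, and it is calibrated by Proposition 6.

Let $x'$ be either $x$ itself or a vector obtained from $x$ by changing signs and turning the knobs of $\mathcal G$ as in Lemma 5. A link of strength $1$ that is on forces $y=bu$. Lemmas 4 and 5 give

$$\frac{\Phi(x')}{\prod_{G\in\mathcal G}I_G(x')}=\kappa_0-\sum_{E\in\mathcal E}\kappa_E\cosh\xi_E+\tilde O(\epsilon_K),\tag{11}$$

where $\kappa_0$ and $\kappa_E=(1+o(1))/|\mathcal E|$ do not depend on $x'$. Here $\xi_E$ is the total field on $u$ in the mode of $E$. It is the sum of the following contributions:

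- a constant $\beta=\tilde O(R^2)$ from the permanent factors on $u$;
- the fields of those knobs in $E$ that sit on $u$;
- a constant $H_D\in[R/5,R/3]$, if $D\in E$;
- an offset $\beta'+b\beta''=\tilde O(R^2)$, if $E$ contains a two-port link with choice $b$, where $\beta'$ and $\beta''$ depend only on that link and the permanent factors on its spin $y$;
- the term $bH_Y$, if $E$ also contains the corresponding knob $Y$.

Let $s^*$ be a solution, and let $x'$ use the signs $s^*$. Turn $A_0$, $U$ and $U'$ so that they cancel $\beta$ and the respective offsets. Turn $A_j$ to $-H_Dc_j(s^*)/c^*$. In each sign step, turn $Y$ to $-s_l^*$ times the field of $A_i$. All these targets lie in $[-R,R]$, and they make every $\xi_E$ zero.

Comparing (11) at $x$ and at this $x'$ shows that, at $x$,

$$\sum_E\kappa_E(\cosh\xi_E-1)=\tilde O(\epsilon_K).$$

By (1), $|\xi_E|\le h_K$ for every $E$.

Now let $X_j$ be the field of $A_j$ under $x$. Taking differences of the $\xi_E$ removes the offsets. Each sum step then holds to within $2h_K$, and so do the relations $X_{\nu-1}=0$ and $X_\nu=-H_D$. In a sign step, both $|s_lH_Y+X_i|$ and $|H_Y+X_j|$ are at most $2h_K$, so the step holds to within $4h_K$.

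By induction, $|X_j-c_j(s)X_1|\le4(2^j-1)h_K$. Hence

$$|c_{\nu-1}(s)X_1|\le2^{\nu+2}h_K,\qquad|c^*X_1+H_D|\le2^{\nu+2}h_K .$$

Recall that $h_K=2^{-m/3}$, $\nu\le\sqrt m$ and $c^*\le2^\nu$. The second inequality gives $|X_1|\ge2^{-\nu}R/6$. The first then gives $|c_{\nu-1}(s)|\le24\cdot4^\nu h_K/R<1$. Since $c_{\nu-1}(s)$ is an integer, it is zero. □

### 5.2. The Network

It remains to realize the signed sum $\Phi$ through a posterior probability. The first step is to generate the modes by local potentials.

**Lemma 8.** *One can add control bits, among them a bit $Q$, and potentials that involve only control bits and switches, so that the undistorted system has the following properties.*

(i) *The assignments of control bits and switches for which the new potentials have nonzero product correspond one-to-one to the modes. The product is the absolute value of the mode's weight, and $Q$ is its sign.*

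(ii) *The whole system has at most $N_0=m^{3K}$ bits and at most $N_0$ potentials. Its nonzero entries lie in $[2^{-m},m^7]$.*

(iii) *The graph joining bits that share a potential has treewidth bounded by an absolute constant.*

*Proof.* Give each gadget a two-bit *state* in $\{\text{on},\text{idle},+,-\}$. The last two states mean that it is in a test whose weight has that sign. A 0/1 potential forces the switch of a link to be on exactly when its state is on.

The *children* of a knob are its links. The children of a link are its knobs, ordered ring by ring. The state of a gadget prescribes a default state for each child, according to the definitions of on and idle. For this purpose, $+$ and $-$ count as idle.

For a gadget with $r$ children, introduce bits $J_0,\dots,J_r$ with $J_0$ forced to $0$. Bit $J_i$ records whether one of the first $i$ children is being tested. For each $i$, add a potential on $J_{i-1}$, $J_i$ and the states of the gadget and its $i$th child. Its entries are:

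- $1$, if the child has its default state and $J_i=J_{i-1}$;
- the child's weight factor, if the two states are the same sign and $(J_{i-1},J_i)=(0,1)$, where the factor is $w_f$ in a link and one over the number of links in a knob;
- $0$ otherwise.

A last potential on $J_r$ and the gadget's state equals $1$ unless the state is a sign and $J_r=0$. In that case it equals $|w_*|$ for a link in state $-$, equals $1$ for a level-$0$ knob in state $+$, and equals $0$ otherwise. These rules reproduce the recursive definition of tests.

At the top, introduce one flag for each equation and one for each gadget of $\mathcal G$. Order the flags along the program, and use a chain of bits to force exactly one to be set. The flag of an equation contributes the factor $1/|\mathcal E|$, turns its members on and forces $Q=-1$. The flag of a gadget contributes $1/|\mathcal G|$ and forces its state to equal $Q$.

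A gadget other than $A_0$ is affected by $O(1)$ flags, and one potential makes it idle when none of them is set. The flag of each such gadget also makes $A_0$ idle. This proves (i).

The size of a knob grows by a factor $O(m^2)$ per level, and the bounds on the entries follow from the definitions. This gives (ii).

For (iii), observe that a gadget meets the rest of the system only in its state and its outside spins. The potentials that belong to the gadget itself have a path decomposition of bounded width, following the rings of a link or the links of a knob. Keep the gadget's state, outside spins and any switch and choice in every bag. Attach the decomposition of each child to a bag containing the child's state and outside spin. The width does not grow with the level. At the top, follow the program and keep $Q$, $u$ and the state of $A_0$ in every bag. □

If the voters of a network are divided into blocks, call a selection *unanimous* if the votes agree within each block.

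**Theorem 9.** *There is an absolute constant $\omega$ for which the following holds for every fixed $\gamma>0$. From a partition instance of length $\ell$ one can compute, deterministically in time $2^{O(\log^2\ell)}$, a network in $\mathcal C_\omega$ with $N$ variables, together with a query and evidence. Its voters are divided into blocks of odd size, $n$ of which are labelled $1,\dots,n$.*

*Suppose the instance is solvable, and apply any $N^{-\gamma}$-perturbation. Take any selection whose posterior probability is at least that of the best unanimous selection minus $2^{-N}$. Then the majority votes in blocks $1,\dots,n$ solve the instance. In particular, this holds for every selection that attains the upper posterior probability.*

*Proof.* *Construction.* Take the system of Lemma 8 and divide every potential by $m^7$. Put $M=N_0^2+1$, an odd number. Make every bit a root with the uniform distribution.

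For each potential, create $M$ observed nodes whose parents are the bits it involves. We specify the probability of the observed state for each parent configuration. If the corresponding entry is $2^{-j}r$, with $j$ an integer and $1/2<r\le1$, use $r/2$ at one node, $1/4$ at $j$ other nodes and $1/2$ at the rest. If the entry is zero, use $1/4$ at all $M$ nodes. Up to a common factor $2^{-M}$, the joint likelihood equals the potential with its zeros replaced by $2^{-M}$.

For each choice $b$ that is not fixed, create a block of $M$ voters. Each voter shares with $b$ an observed child, whose observed state has probability $3/4$ if the two parents agree and $1/4$ otherwise. Summing out a voter multiplies the odds of $b$ by $2$ in favour of its vote. The blocks of $s_1,\dots,s_n$ are the labelled ones, and the query is $Q=+1$.

These additions keep the treewidth bounded. Put $\delta=R^2/(100M)$, and add isolated uniform nodes until $N^{-\gamma}\le\delta$. Then $M\le N=m^{O(K)}=2^{O(\log^2\ell)}$, where the constants depend on $\gamma$.

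*Effect of the perturbation.* Every probability changes by a factor within $\exp(\pm7\delta)$. Absorb the change in the prior of each bit into one potential that involves it. Each entry of each potential then changes by a factor within $\exp(\pm R^2)$.

The changes in the control potentials multiply the weight of each mode by a factor within $\exp(\pm N_0R^2)$. Each test mode is obtained by descending through the gadgets until it ends at a link, with the factor $w_*$, or at a level-$0$ knob. Different test modes end at different gadgets. So the change in weight can be assigned to this last factor, and we have a distortion in the sense of Sections 4.1 and 5.1.

Let $Z_+(x)$ and $Z_-(x)$ be the sums of absolute weight times value over the positive and negative modes, respectively. The undistorted weights sum to zero, so there is a number $\Omega$ with $1\le\Omega\le m^{7K}$ such that

$$Z_\pm(x)=\Omega\,(1+O(m^{4K}R))\quad\text{for all }x.\tag{12}$$

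Given a selection, summing out the voters and normalizing yields a product distribution $\pi$ on the choices. The perturbation changes the odds produced by each block by a factor within $\exp(\pm R^2)$. So under $\pi$ the majority vote of a block has probability at least $1/2$, and a unanimous vote has probability at least $1-2^{1-M}$.

An assignment that uses a replaced zero carries a factor $2^{-M}$. After the scaling is undone, all such assignments together contribute at most $2^{N_0+1}m^{7N_0}2^{-M}\le2^{-M/2}$. The posterior odds of $Q=+1$ are therefore

$$\frac{\sum_x\pi(x)Z_+(x)}{\sum_x\pi(x)Z_-(x)}+O(2^{-M/2}).\tag{13}$$

*Decoding.* Put $\lambda(x)=Z_+(x)/Z_-(x)$ and $\lambda^*=\max_x\lambda(x)$. The unanimous selection for a maximizer has odds at least $\lambda^*-O(2^{-M/2})$. All posteriors are $1/2+o(1)$ and $N\ge M$, so the selection in the statement satisfies the same bound. For its distribution $\pi$, (12) and (13) give

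$$\sum_{x'}\pi(x')\,(\lambda^*-\lambda(x'))=O(2^{-M/2}).$$

The summands are nonnegative, and the vector $x$ of majority votes has $\pi(x)\ge2^{-N_0}$. Hence $\lambda^*-\lambda(x)=O(2^{N_0-M/2})$.

Define $\Phi=Z_+-\lambda(x)Z_-$. By (12), $\lambda(x)=1+o(\sqrt R)$. Multiplying the negative weights by $\lambda(x)$ therefore still gives a distortion, and $\Phi$ is its objective. We have $\Phi(x)=0$, and for every $x'$,

$$\Phi(x')\le Z_-(x')\,(\lambda^*-\lambda(x))\le2^{-mK}.$$

By Proposition 7, the signs in $x$ are a solution. □

## 6. Consequences

Fix $\gamma>0$ and any noise model of size $N^{-\gamma}$, and let $\omega$ be the constant of Theorem 9. The first consequence needs only the value of the upper probability, and not a selection that attains it.

**Corollary 10.** *Suppose an algorithm, for every network in $\mathcal C_\omega$, computes the upper posterior probability of the randomly perturbed network to within $2^{-N-1}$, with probability at least $9/10$ over the noise and its own coins.*

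(i) *If it runs in time $2^{\mathrm{polylog}\,N}$, then* NP $\subseteq$ RQP.

(ii) *There is a constant $c>0$, depending on $\gamma$, such that if it runs in time $\exp(2^{c\sqrt{\log N}})$, then 3-SAT on $r$ variables has a randomized algorithm running in time $2^{o(r)}$.*

*Proof.* Given a partition instance with $n\ge2$, build the network of Theorem 9 and sample a perturbation. For each of the four values of $(s_1,s_2)$, delete tables so that blocks $1$ and $2$ must vote unanimously for these values. Each resulting network is distributed as a random perturbation of a fixed member of $\mathcal C_\omega$. With probability at least $3/5$, the algorithm succeeds on all four.

Suppose it does, and that the instance is solvable. Every unanimous selection belongs to one of the four networks. So the network with the largest reported value contains a selection to which Theorem 9 applies, and its pair $(s_1,s_2)$ extends to a solution.

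Repeat the experiment $O(\log n)$ times with fresh noise, and take the most frequent value of $s_1s_2$. With probability at least $1-1/(3n)$, more than half the runs succeed, and then this value comes from a successful run. Replace $a_1$ and $a_2$ by $|a_1+s_1s_2a_2|$, and continue until one number is left. Accept if that number is zero.

A solvable instance is accepted with probability at least $2/3$. An unsolvable one is never accepted, since the last number is a signed sum of the original ones. There are polynomially many calls, each with $N\le2^{O(\log^2\ell)}$. This proves (i).

For (ii), note that $2^{c\sqrt{\log N}}\le\ell^{O(c)}$, and that 3-SAT reduces to partition instances of length $\ell=r^{O(1)}$. □

**Corollary 11.** *Run the exact variable elimination algorithm of [10] with any polynomial-time rule that produces elimination orderings of bounded width on $\mathcal C_\omega$. Unless* NP $\subseteq$ RQP*, no quasi-polynomial in $N$ bounds, for all networks in $\mathcal C_\omega$, the expected cardinality under the noise of the largest maximal set it generates.*

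*Proof.* The algorithm runs in time polynomial in the input size and that cardinality [10, Section 4]. Given such a bound, Markov's inequality would yield an algorithm as in Corollary 10(i). □

It does not help to let the algorithm choose the perturbation, in the spirit of certified algorithms [8].

**Corollary 12.** *Unless* NP *has deterministic quasi-polynomial algorithms, no deterministic quasi-polynomial algorithm finds, for every network in $\mathcal C_\omega$, a selection that is optimal for some $N^{-\gamma}$-perturbation of it.*

*Proof.* Apply the algorithm to the network of Theorem 9 and check whether the majority votes solve the instance. □

We close with the contrast announced in the introduction. Marginal MAP asks for an assignment $\mathbf x$ of given unobserved variables of a Bayesian network that maximizes $p(\mathbf x,\mathbf e)$. It has an FPTAS when the treewidth and the number of states are bounded [2]. Here the isolation argument of [1] adapts directly.

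**Proposition 13.** *For binary Bayesian networks of treewidth at most $\omega$ with probabilities in $[1/6,5/6]$, a polynomial-time algorithm solves marginal MAP exactly with probability at least $9/10$ under uniform noise.*

*Proof.* We may assume that $N$ is large. Let $\eta$ be the largest power of two not exceeding $\sigma2^{-\omega}/(10N)$. Fix a MAP variable, and let $F_+$ and $F_-$ be the best objective values with that variable set to $+1$ and $-1$.

The variable's table has at most $2^\omega$ numbers $p(+1\mid\text{parents})$. Adding $\eta$ to all of them multiplies $F_+$ by at least $1+\eta$ and does not increase $F_-$. Fix the other tables, and divide the possible perturbed tables of this variable into maximal progressions with this step. Each progression contains at most one table for which $F_+$ and $F_-$ are within a factor $1+\eta/3$ of each other.

At most a fraction $2^\omega\eta/(2\sigma)$ of the tables start a progression. By a union bound, with probability at least $9/10$ no MAP variable has such a near tie. In that case the FPTAS with error $\eta/3$ returns the optimum. □

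## 7. Conclusion

We have shown that exact updating of binary credal networks of bounded treewidth remains hard, under quasi-polynomial reductions, when all probabilities are changed by an inverse-polynomial amount. Unless NP $\subseteq$ RQP, noise of this size does not turn the FPTAS of [10] into an efficient exact method, although uniform noise does so for marginal MAP. The difference comes from normalization. A MAP decision changes the objective by a factor that the noise randomizes. In a posterior probability such a factor can cancel between numerator and denominator, and our gadgets make the cancellation accurate enough to compute with.

The result has definite limits. The constant $\omega$ has not been optimized, and the networks are multiply connected, with many observations and unbounded out-degree. The unperturbed network is chosen adversarially, so the theorem says nothing about networks whose tables are drawn uniformly at random. We do not know whether the reduction can be made polynomial, or whether hardness persists under noise of constant size.
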